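# Simulated Interventions and a Short Proof of the Friend–Kissinger–Spekkens–Wolfe Identification Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Data for causal inference may come from probes that misreport the variables and also change them. Friend, Kissinger, Spekkens, and Wolfe showed that a strictly positive Markovian model with finite variables and a known graph remains identifiable if the probes available at each node are known and *marginally informationally complete*. Their proof is a double induction through families of auxiliary processes. We prove the same theorem with one identity and a single induction. Once the distribution arriving at a node is known, some signed combination of the probe outcomes acts on that distribution exactly as an atomic intervention would. Simulating such interventions at the earlier nodes exposes the distribution arriving at the next one. For variables with at least two values, we also determine exactly which sets of probes identify all strictly positive Markovian models on a given graph.

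**Keywords:** causal identification; causal Bayesian networks; directed acyclic graphs; instruments; informational completeness; inverse probability weighting

## 1. Introduction

Causal identification asks whether a graph and the available statistics determine how a system responds to interventions. For a strictly positive model whose variables are all observed perfectly, the answer is yes, because each mechanism is a conditional probability of the observed distribution [1]. That argument is unavailable when observation is noisy or disturbing. The value arriving at a node, the recorded outcome, and the value passed to the node's children can then all differ, and the distribution of the records need not factorize according to the graph.

Friend, Kissinger, Spekkens, and Wolfe [2] describe such observations by *instruments*. Their main result, Theorem 1 of [2], is that strictly positive Markovian models with finite variables are identifiable when the instruments at each node satisfy two spanning conditions, together called *marginal informational completeness*. Their proof has an outer induction over the mechanisms. For each mechanism, an inner induction reconstructs a sequence of families of auxiliary processes, indexed by strings of outcomes, and uses process tomography to open one input wire at a time.

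In this paper, we prove the theorem under the same hypotheses without the inner induction, the auxiliary processes, or process tomography. We fix one value for each variable and weight the recorded outcomes, allowing negative weights, so that all histories in which an earlier node passes on a different value cancel. What remains is a single column of the next mechanism. Section 2 gives the definitions, and Section 3 contains the whole proof. Section 4 adds a converse: for variables with at least two values, both spanning conditions are needed to identify all strictly positive models on the graph, except that the second can be dropped at childless nodes.

The proof in [2] is the only earlier proof of the general theorem known to us. It extends a three-node result of Barrett, Friend, and Kissinger [3] for instruments whose branches factor as an effect followed by a state, and it builds on the framework of [4]. From [2] we retain the use of a topological order, the summation over later nodes, and the application of the spanning conditions to columns of mechanisms. The weighting also has precedents. Extending multi-time statistics linearly to the span of the available operations is the idea behind restricted process tensors [5]. Signed combinations of noisy operations simulate ideal ones in probabilistic error cancellation [6], although we need agreement on only one input state. Our weights generalize sequential inverse probability weights [7], and correcting for imperfect measurements by solving linear equations is familiar from effect restoration [8] and proximal causal inference [9]. No result from these works is used in our proofs.

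## 2. Causal Models, Instruments, and Accessible Probabilities

We state the definitions of [2] in matrix notation. For a nonempty finite set $A$, a *state* on $A$ is a nonnegative column vector indexed by $A$, and an *effect* is a nonnegative row vector. The *discarding* effect $d$ is the row of ones, and $\delta_a$ is the standard basis state for $a\in A$. A nonnegative matrix is *stochastic* if each of its columns sums to 1.

### 2.1. Markovian Models

Let $G$ be a directed acyclic graph whose vertices, called *loci*, are numbered $1,\dots,m$ so that parents precede their children. Locus $i$ has a nonempty finite set of values $X_i$, and we put $X=X_1\times\dots\times X_m$. We distinguish the value $x_i$ that arrives at locus $i$ from the value $y_i$ that leaves it and is copied to its children.

**Definition 1.** A *Markovian model* based on $G$ assigns to each locus $i$ a stochastic matrix $p_i$, its *mechanism*, with rows indexed by $X_i$ and columns indexed by the joint values of the parents of $i$. The model is *strictly positive* if every entry of every mechanism is positive.

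For $y\in X$, let $p_i^y$ be the column of $p_i$ selected by the values that $y$ gives to the parents of $i$. Thus $p_i^y$ is a probability vector on $X_i$ that depends only on $y_1,\dots,y_{i-1}$, and we use the same notation when only those coordinates, or some longer initial segment, are specified. The *comb* of the model is the matrix

$$
C(x\mid y)=\prod_{i=1}^m p_i^y(x_i),\qquad x,y\in X. \tag{1}
$$

In the language of [2], the $p_i$ are the images of the generating boxes under an interpretation functor $F$, and $C$ is the semantic causal structure $F(c_G)$.

### 2.2. Instruments and Identification

**Definition 2.** An *instrument* at locus $i$ is a finite set of nonnegative $X_i\times X_i$ matrices, called *branches*, whose sum is stochastic.

The entry $\phi(y_i\mid x_i)$ of a branch is the probability that outcome $\phi$ is recorded and $y_i$ leaves, given that $x_i$ arrives. If one instrument is applied at each locus, the outcomes $\phi_1,\dots,\phi_m$ occur with probability

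$$
P(\phi_1,\dots,\phi_m)
=\sum_{x,y\in X}C(x\mid y)\prod_{i=1}^m\phi_i(y_i\mid x_i)
=\sum_{y\in X}\prod_{i=1}^m(\phi_i\,p_i^y)(y_i). \tag{2}
$$

Each locus $i$ comes with a nonempty *accessible set* of known instruments, and the choices at different loci may be combined freely. Let $B_i$ be the set of all branches of the accessible instruments at $i$. The *accessible probabilities* are then the values of $P$ on $B_1\times\dots\times B_m$. The models in a class are *identifiable* if, for each model in the class, the comb can be computed from $G$, the accessible sets, and the accessible probabilities. By (1), it is enough to compute the mechanisms.

### 2.3. Marginal Informational Completeness

**Definition 3.** The accessible set at locus $i$ is *marginally informationally complete* if:

1. the effects $d\phi$, for $\phi\in B_i$, span the real row vectors on $X_i$;
2. for every probability vector $\rho$ on $X_i$ with full support, the states $\phi\rho$, for $\phi\in B_i$, span the real column vectors on $X_i$.

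Definitions 5, 8, and 9 of [2] ask instead that these effects distinguish all states, and that these states distinguish all effects. The two formulations are equivalent. Every real vector is a difference of nonnegative ones, so a set of effects distinguishes all states exactly when no nonzero real vector is annihilated by all of them, that is, when they span. The same holds with rows and columns exchanged.

**Example 1.** *Perfect passive observation* has branches $\delta_x\delta_x^{\mathsf T}$ for $x\in X_i$. The effects in condition 1 are $\delta_x^{\mathsf T}$ and the states in condition 2 are $\rho(x)\delta_x$, so both conditions hold.

**Example 2.** On a variable with values 1 and 2, consider the instrument with branches

$$
f=\frac13\begin{bmatrix}1&1\\0&1\end{bmatrix},\qquad
g=\frac13\begin{bmatrix}1&0\\1&1\end{bmatrix}.
$$

The effects $df=\frac13[1\;\;2]$ and $dg=\frac13[2\;\;1]$ are independent. Since $\det(sf+tg)=(s^2+st+t^2)/9$, every nontrivial real combination of $f$ and $g$ is invertible, so $f\rho$ and $g\rho$ are independent for every $\rho\neq0$. Both conditions therefore hold. Invertibility also shows that no combination of $f$ and $g$ equals a passive observation branch, or equals the *atomic intervention* $\delta_a d$ that discards the incoming value and prepares $a$.

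## 3. Simulated Interventions and Identification

The following is Theorem 1 of [2]. Strict positivity is a standing assumption there, made in Section 5, and we include it in the statement.

**Theorem 1** (Friend, Kissinger, Spekkens, and Wolfe). *If every locus has a marginally informationally complete accessible set, then the strictly positive Markovian models based on $G$ are identifiable.*

The idea is visible on three loci with edges $1\to2$, $1\to3$, and $2\to3$. The outcomes at locus 1 determine the state $\rho_1$ arriving there. We would now like to set the outgoing value to some $a_1$. By Example 2, that intervention may lie outside the span of the branches. However, we only need to reproduce its action on $\rho_1$, and condition 2 supplies a combination of branches sending $\rho_1$ to $\delta_{a_1}$. With this combination in place, the state arriving at locus 2 is one column $\rho_2$ of $p_2$, which the outcomes at locus 2 determine. A second combination sends $\rho_2$ to $\delta_{a_2}$ and exposes the column of $p_3$ indexed by $(a_1,a_2)$.

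**Proof of Theorem 1.** For $1\le n\le m$ and arbitrary real $X_i\times X_i$ matrices $\phi_i$, put

$$
P_n(\phi_1,\dots,\phi_n)=\sum_{y_1,\dots,y_n}\;\prod_{i=1}^n(\phi_i\,p_i^y)(y_i). \tag{3}
$$

Then $P_m=P$. Summing $P_n$ over the branches $\phi_n$ of one instrument gives $P_{n-1}$, because only the last factor involves $\phi_n$ and $y_n$, and its sum over both is 1. Hence $P_n$ is known when each $\phi_i$ lies in $B_i$ and, by multilinearity, when each $\phi_i$ lies in the real span of $B_i$.

Fix $a\in X$ and write $\rho_i=p_i^a$. We compute $\rho_1,\dots,\rho_m$ in turn. Suppose that $\rho_i$ is known for all $i<n$, which is vacuous for $n=1$. Each of these states has full support, so by condition 2 we can solve for a matrix $\alpha_i$ in the span of $B_i$ with

$$
\alpha_i\rho_i=\delta_{a_i}. \tag{4}
$$

Then, for every $\phi\in B_n$,

$$
P_n(\alpha_1,\dots,\alpha_{n-1},\phi)=d\,\phi\,\rho_n. \tag{5}
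$$

Indeed, if $y$ first differs from $a$ at a position $i<n$, then $p_i^y=\rho_i$, and the $i$th factor in (3) is $\delta_{a_i}(y_i)=0$. In the remaining terms, the first $n-1$ factors equal 1 and the last is $(\phi\rho_n)(y_n)$, so summing over $y_n$ gives (5).

The left side of (5) is known, and by condition 1 these linear equations have $\rho_n$ as their only solution. This completes the induction. As $a$ ranges over $X$, we obtain every column of every mechanism, and hence the comb (1). $\square$

The matrices $\alpha_i$ are not operations performed on the system. Their coefficients are weights applied to probabilities that have already been collected.

**Example 3.** For perfect passive observation, (4) is solved by $\alpha_i=\delta_{a_i}\delta_{a_i}^{\mathsf T}/\rho_i(a_i)$. Writing $\Pr$ for the observed distribution of the first $n$ variables, (5) becomes

$$
\rho_n(x)=\frac{\Pr(a_1,\dots,a_{n-1},x)}{\rho_1(a_1)\cdots\rho_{n-1}(a_{n-1})}.
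$$

In this case, the proof is ordinary inverse probability weighting.

**Example 4.** Apply the instrument of Example 2 at both loci of the graph $1\to2$, and suppose that the accessible probabilities are

$$
P(f,f)=P(g,g)=\tfrac{17}{72},\qquad P(f,g)=P(g,f)=\tfrac{19}{72}.
$$

A state $\rho=(r,1-r)^{\mathsf T}$ satisfies $df\rho=(2-r)/3$. Since $P_1(f)=\frac12$, we find $\rho_1=(\frac12,\frac12)^{\mathsf T}$. Equation (4) is solved by $4f-2g$ for $a_1=1$ and by $4g-2f$ for $a_1=2$. By (5), the corresponding values of $df\rho_2$ are

$$
4P(f,f)-2P(g,f)=\tfrac5{12},\qquad 4P(g,f)-2P(f,f)=\tfrac7{12}.
$$

The columns of $p_2$ are therefore $(\frac34,\frac14)^{\mathsf T}$ and $(\frac14,\frac34)^{\mathsf T}$.

## 4. Necessity of the Spanning Conditions

The proof uses condition 1 to read an incoming state and condition 2 to control an outgoing value. Control is unnecessary at a locus without children. For variables with at least two values, this is the only way in which the hypothesis on the instruments can be weakened.

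**Proposition 1.** *Fix $G$, finite value sets with $|X_i|\ge2$ for all $i$, and nonempty accessible sets. The strictly positive Markovian models based on $G$ are identifiable if and only if condition 1 holds at every locus and condition 2 holds at every locus that has a child.*

**Proof.** Suppose that the conditions hold. To compute the mechanism at a given locus, choose a topological order that begins with its proper ancestors, followed by the locus itself. Run the proof of Theorem 1 until that locus is reached. Condition 2 is used only at the proper ancestors, and each of these has a child.

For the converse, note that different mechanisms give different combs, since summing (1) over all $x_k$ with $k\ne i$ returns $p_i^y(x_i)$. It therefore suffices to vary a mechanism without changing the accessible probabilities. Let $u_k$ be the uniform distribution on $X_k$.

Suppose that condition 1 fails at $i$. There is then a real column vector $v\neq0$ with $d\phi v=0$ for all $\phi\in B_i$, and summing over one instrument gives $dv=0$. For all $y$, set $p_i^y=u_i+tv$ and $p_k^y=u_k$ for $k\ne i$. Sufficiently small values of $t$ give distinct strictly positive models. By (2), all of them have accessible probabilities $\prod_k d\phi_ku_k$.

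Suppose that condition 2 fails at a locus $i$ with a child $j$. There are then a probability vector $\rho$ with full support and a real row vector $w\ne0$ such that $w\phi\rho=0$ for all $\phi\in B_i$. Since $|X_j|\ge2$, we can choose a column vector $v\ne0$ on $X_j$ with $dv=0$. Set

$$
p_i^y=\rho,\qquad p_j^y=u_j+t\,w(y_i)\,v,\qquad p_k^y=u_k\quad(k\ne i,j).
$$

Again, sufficiently small values of $t$ give distinct strictly positive models based on $G$. By (2), their accessible probabilities are

$$
\Big[(d\phi_i\rho)(d\phi_ju_j)+t\,(w\phi_i\rho)(d\phi_jv)\Big]\prod_{k\ne i,j}d\phi_ku_k,
$$

which do not depend on $t$ because $w\phi_i\rho=0$. $\square$

## 5. Discussion

Identity (5) takes the place of the inner induction in [2]. The saving comes from choosing the configuration $a$ before anything is reconstructed. Each unknown is then a probability vector on one variable, and no process with several inputs has to be recovered along the way. Nothing needs to be known about the action of $\alpha_i$ on the other columns of $p_i$, since any term containing such a column already has an earlier factor equal to zero.

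The proof also shows where the Markovian assumption enters. Once the values leaving the earlier loci are fixed, the state arriving at the next locus is fixed, whatever values arrived or were recorded before. This is why it suffices to imitate an intervention on one state. A latent common cause can correlate the incoming state with the earlier records, and the cancellation in (5) then need not occur. It would be interesting to know for which graphs with latent variables a similar weighting is possible.

Finally, the results concern exact probabilities, as in [2]. The weights solving (4) may be large, and they multiply across loci in (5). When (4) has many solutions, choosing among them to control sampling error is a natural further problem.
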